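\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\map}{\ensuremath{\mathcal{R}}}
\newcommand{\anch}{\mathcal{A}}
\newcommand{\dom}{\operatorname{Dom}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}[3]{
\begin{description}
 \item[Name:] #1
 \item[Given:] #2
 \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{Selecting Voting Locations\\ on a Fixed Map of Road Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An election chair who decides which polling places open also decides who votes, since each voter will travel only so far. Fitzsimmons and Lev showed that for two-candidate plurality elections this form of control is easy on the line and \np-complete in the plane. We ask what happens in a given town. Voters live anywhere in the Euclidean plane and have individual distance-bounds, but polling places lie on a fixed finite set of straight road segments with rational endpoints. We prove that for every such map the problem is in \p\ if certain chains of disks tangent to the roads have bounded length, and is \np-complete otherwise. The dividing line is partly arithmetic. Control is easy, for any fixed number of candidates, whenever the road lengths are rational multiples of one another. For three roads that form a scalene triangle and extend far enough past its corners, it is \np-complete whenever they are not. In particular, a street grid with one diagonal avenue is always easy when the avenue has slope $3/4$, and can be hard when it has slope $1/2$.
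\end{abstract}

\section{Introduction}

Between one election and the next, people move and change their minds, and the buildings available for voting come and go. The roads on which those buildings stand change much more slowly. An official who wants to influence elections through the choice of polling places therefore faces many different instances of the problem, all on the same map.

\citet{FL20} introduced a model of this manipulation. Every voter has a location and a distance-bound, and votes if some open polling place is within that bound. The chair must open at least $k$ places from a given list, and wants a preferred candidate to win. With two candidates the chair's problem can be solved in polynomial time on the line, which they motivate by a highway or a bus route, and it is \np-complete in the plane.

A town with a few main roads lies between these cases. We fix its map, a finite set of straight segments, and require the possible polling places to lie on it. Voters may live anywhere, and distance is Euclidean. On which maps is control easy?

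One might expect the answer to depend on the number of roads or on how they cross. Take, however, three long roads that enclose a right triangle. We will see that control is in \p\ if the legs have lengths $4$ and $3$, and is \np-complete if they have lengths $4$ and $2$. The difference is that $4^2+3^2$ is a perfect square.

The reason is a walk on the map. Start at a point of a road, place a disk tangent to the road there and to a second road, move to the second point of tangency, and continue on the other side of that road. If such walks can be arbitrarily long without running into themselves, then a thin bundle of parallel walks forms a large grid, on which we can encode a hard problem. If they cannot, then after a bounded number of guesses the map splits into a bounded number of lanes, which a dynamic program can sweep together. On a triangle the walk is governed by a rotation of a circle, and it matters whether the rotation is rational.

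For plurality elections and maps with rational endpoints, we prove a \textbf{dichotomy covering every fixed map}: two-candidate control is either in \p\ or \np-complete, according to a geometric criterion (Theorems~\ref{thm:easy} and~\ref{thm:hard}). We then show that \textbf{commensurable road lengths make control easy} (Theorem~\ref{thm:comm}), and that for three sufficiently long roads forming a scalene triangle \textbf{incommensurable lengths make it hard} (Corollary~\ref{cor:triangle}). The algorithm works for any fixed number of candidates, with an exponent that depends on this number and on the map. The hardness results use voters with different distance-bounds.

\section{Related Work}

Constructive electoral control goes back to \citet{BTT92}, and destructive control to \citet{HHR07}. The closest work to ours is that of \citet{FL20}, whose model we use. Their algorithm for the line remembers the last place opened, and ours ends with a version of this idea on several lanes at once. Most of our work goes into finding the lanes. Like their planar hardness proof, ours starts from a grid drawing of a planar graph and subdivides each edge an even number of times. Their proof needs only one distance-bound, but it places polling places on a number of lines that grows with the instance. They also show that constructive control with an unbounded number of candidates is hard already on the line, which is why we fix this number.

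Choosing points so as to reach given disks is a familiar problem outside voting. \citet{KPSTW03} place railway stations along one line, and \citet{MMW04} along two intersecting lines. \citet{LW23} give a polynomial-time algorithm for weighted hitting set when the disks are centered on a line. In these problems reaching a disk is never harmful, whereas our chair also wants to avoid the disks of the opposing voters.

Our walks are relatives of the \emph{perpendiculars} in the fold-and-cut construction of \citet{DDL98}. It is known there that perpendiculars can be dense when certain lengths have an irrational ratio, and that finite ones divide the paper into \emph{corridors} \citep[Chapter~17]{DO07}. We borrow both ideas. In our setting a disk may also pass over an unused stretch of road, so the relevant walks depend on which places the chair opens.

Finally, \citet{BDDEW19} describe how leveled planar graphs, grids among them, can be wrapped around three rays. We also wrap a grid around a few roads, but each of our edges must be cut out by a disk, and this is possible only on some maps.

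\section{Preliminaries}

An election has a set $C$ of candidates and a collection $V$ of voters. Under plurality, each participating voter gives a point to their favorite candidate, and all candidates with the most points win. A voter $v$ has a location $x_v\in\mathbb{R}^2$ and a distance-bound $d_v\ge 0$. We write $D_v$ for the disk with center $x_v$ and radius $d_v$. All disks are closed. The voter participates exactly when $D_v$ contains an open polling place.

\subsection{Electoral Control Along Roads}

A \emph{map} \map\ is a finite set of closed segments of positive length with rational endpoints, called \emph{roads}. Each map defines its own problem.

\prob{Constructive \map-Polling Place Control}%
{Candidates $C$, voters $V$ with preferences, rational locations and rational distance-bounds, a finite set $L$ of rational points on the roads of \map, a candidate $p\in C$, and an integer $k$.}%
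{Can we open a set $L'\subseteq L$ with $|L'|\ge k$ so that $p$ is a plurality winner?}

The destructive problem asks instead that the specified candidate not be a winner. Both problems are in \np. Throughout, ``bounded'' and $O(1)$ refer to constants that may depend on \map.

We use two standard facts about real algebraic computation \citep{Col75,BPR06}. For a fixed number of variables and a fixed degree, one can in polynomial time eliminate the quantifiers of a first-order formula over the reals. Under the same restrictions, one can in polynomial time compute a point realizing each possible sign pattern of a given list of polynomials. Coefficients may come from a fixed number field. Every number that we compute is algebraic, of bounded degree and polynomial bit size. Such numbers can be compared and approximated in polynomial time, and a nonzero one has absolute value at least $2^{-\mathrm{poly}}$.

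\subsection{Chains}

The \emph{lines of the map} are the lines that contain roads. A \emph{junction} is an endpoint of a road or a crossing of two lines of the map. A road point that is not a junction is \emph{ordinary}. It lies on exactly one line of the map. A \emph{chord} of a disk is a nonempty intersection of the disk with a line of the map, possibly a single point.

A disk of positive radius \emph{links} two distinct ordinary points if it is tangent, at each of them, to the line of that point. A \emph{chain} of length $N$ is a sequence of distinct ordinary points $z_1,\dots,z_N$ such that each pair $z_j,z_{j+1}$ is linked by a disk containing no other point of the sequence. These disks may cross other roads.

Two disks tangent to a line at the same point and on the same side are nested. Hence the two disks at an inner point of a chain lie on opposite sides of its line.

\begin{example}\label{ex:short}
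If the roads are the sides of a convex polygon, then no line of the map has road points on both sides, so chains have length at most $2$. If there are only two roads, then chains have length at most $4$: all points of a chain are equally far from the crossing of the two lines or, if the lines are parallel, lie on a common perpendicular.
\end{example}

Give each line of the map an arclength coordinate with its origin at a rational point. Suppose that a disk links $z\in\ell$ and $z'\in\ell'$. If the lines are parallel, then $z'$ is the orthogonal projection of $z$ onto $\ell'$. If they cross at $O$, then $|Oz|=|Oz'|$. So $z'=f(z)$ for one of at most two isometries $f\colon\ell\to\ell'$, which we call \emph{transfers}. In coordinates,
\begin{equation}\label{eq:transfer}
 f(t)=\pm t+\lambda_f ,
\end{equation}
where $\lambda_f$ lies in the number field generated by the road lengths. The inverse of a transfer is a transfer.

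Conversely, for every transfer $f\colon\ell\to\ell'$ and every $z\in\ell\setminus\ell'$, there is a unique disk $D_f(z)$ tangent to $\ell$ at $z$ and to $\ell'$ at $f(z)$. For parallel lines it has these two points as a diameter. For $z=O+te$ and $f(z)=O+te'$, with $e,e'$ unit vectors, its center is $O+t(e+e')/(1+e\cdot e')$. In both cases the center and the radius are $O(1)$-Lipschitz functions of $z$.

\section{Maps with Short Chains}

We begin with the tractable side of the dichotomy.

\begin{theorem}\label{thm:easy}
If the chains of \map\ have bounded length, then Constructive and Destructive \map-Polling Place Control are in \p\ for every fixed number of candidates.
\end{theorem}

The difficulty is that a voter may reach several roads and must be counted only once. The next two lemmas, which hold for every map, describe such voters. The first says that finitely many points catch every disk that reaches three roads whose lines are not concurrent.

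\begin{lemma}\label{lem:anchor}
There is a finite set $\anch$ of road points with algebraic coordinates, containing every junction that lies on a road, with the following property. If the chords of a disk on three distinct lines are all contained in the roads and disjoint from $\anch$, then the three lines have a common point.
\end{lemma}

\begin{proof}
Only finitely many circles are tangent to three lines of the map. Let $\anch_q$ consist of their points of tangency that lie on roads, the junctions that lie on roads, and enough rational points to cut the roads into parts shorter than $1/q$. Suppose that no $\anch_q$ works. After passing to a subsequence, there are three fixed lines $\ell_1,\ell_2,\ell_3$ without a common point, and disks with centers $c_q$ and radii $\rho_q$ whose chords on these lines lie in the roads and avoid $\anch_q$. Let $h_{q,i}$ be the distance from $c_q$ to $\ell_i$, and let $w_{q,i}$ be half the length of the chord on $\ell_i$. Since $w_{q,i}^2=\rho_q^2-h_{q,i}^2$, we have
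\[
 0\le \rho_q-h_{q,i}\le w_{q,i}\longrightarrow 0 .
\]
The differences between the three distances $h_{q,i}$ thus tend to zero, which is impossible for three parallel lines. So two of the lines cross. The projections of $c_q$ onto them lie on roads, and hence the $c_q$ are bounded. We may assume that $c_q\to c$ and $\rho_q\to\rho$.

The point $c$ has distance $\rho$ from all three lines, and $\rho>0$ because they have no common point. The limit circle touches $\ell_i$ at $y_i=c+\rho\nu_i$, where $\nu_1,\nu_2,\nu_3$ are distinct unit vectors. Each $y_i$ is a limit of chord midpoints, so it lies on a road and belongs to every $\anch_q$.

Put $u_q=c_q-c$. For large $q$,
\[
 \rho_q-h_{q,i}=(\rho_q-\rho)+u_q\cdot\nu_i \qquad (i=1,2,3).
\]
Three distinct unit vectors are affinely independent, so this linear system in $\rho_q-\rho$ and $u_q$ is invertible. Hence $|u_q|\le K\mu_q$ for a constant $K$, where $\mu_q=\max_i(\rho_q-h_{q,i})\to0$. For large $q$ and an index $i$ attaining the maximum,
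\[
 w_{q,i}^2=\mu_q(\rho_q+h_{q,i})\ge K^2\mu_q^2\ge |u_q|^2 .
\]
The midpoint of the chord on $\ell_i$ is within $|u_q|$ of $y_i$. So this chord contains $y_i\in\anch_q$, a contradiction.
\end{proof}

Fix such a set $\anch$ and call its points \emph{anchors}. They cut the roads into a bounded number of disjoint open segments, called \emph{pieces}, all of whose points are ordinary. A \emph{trimming} $X$ is a union of closed segments, at most one from each piece. A segment may be a single point. The endpoints of these segments are the \emph{ends} of $X$.

Two points of $X$ are \emph{partners} if they are linked by a disk that contains no other point of $X$. By the remark on nested disks, a point has at most one partner on each side of its line. The partner graph therefore has maximum degree two. We call its connected components the \emph{threads} of $X$. Every path in a thread is a chain, so a thread with at least $N$ points contains a chain of length $N$.

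\begin{lemma}\label{lem:thread}
Let $D$ be a disk that meets a trimming $X$ but contains no end of $X$. Then $D\cap X$ is a union of chords of $D$, and a single thread of $X$ meets all of these chords.
\end{lemma}

\begin{proof}
If $D$ meets a segment of $X$, then its whole chord on the line of that segment lies in the segment, since the chord contains neither endpoint. This gives the first claim, and shows that these chords lie in the roads and avoid $\anch$. If there is only one chord, we are done. Otherwise, by Lemma~\ref{lem:anchor}, either there are just two chords and they are parallel, or all their lines pass through one point $O$.

In the parallel case let $z,z'$ be the midpoints of the two chords. The segment $zz'$ is part of a diameter of $D$. The disk with diameter $zz'$ is thus contained in $D$ and is tangent to both lines. It meets $X$ only in $z$ and $z'$, so these points are partners.

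In the other case take $O$ as the origin. It is a junction, so it lies on none of the chords, and hence $O\notin D$. If $c$ is the center of $D$, we can write
\[
 D=\{x : |x|^2+\tau^2\le 2\,c\cdot x\}
\]
with $\tau>0$. The chords lie on distinct rays from $O$ within an open half-plane. The distances from $O$ to the two endpoints of a chord have product $\tau^2$, so each chord contains a point at distance $\tau$ from $O$.

Let $z,z'$ be these points on two rays that are consecutive in angular order, and let $D'$ be the disk that links them. It lies in the convex cone spanned by $z$ and $z'$. Its tangents from $O$ have length $\tau$, so $D'=\{x:|x|^2+\tau^2\le 2\,c'\cdot x\}$, where $c'$ is its center. As $z$ and $z'$ lie in $D$ and on the boundary of $D'$, we have $(c-c')\cdot z\ge0$ and $(c-c')\cdot z'\ge0$. Then $(c-c')\cdot x\ge0$ on the whole cone, and so $D'\subseteq D$. The cone meets none of the other chords. Thus $D'\cap X=\{z,z'\}$, and $z,z'$ are partners. It follows that the chosen points on all the chords lie in one thread.
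\end{proof}

For a transfer $f\colon\ell\to\ell'$, let $\dom_f(X)$ be the set of points $z\in X\cap\ell$ for which $f(z)$ is a partner of $z$. This set is defined by a first-order formula of bounded size whose parameters are the ends of $X$. It therefore has a bounded number of boundary points in $\ell$, and we can compute them in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
We compute all pairs consisting of $|L'|$ and the vector of scores, over all $L'\subseteq L$. This solves both problems. We make two rounds of guesses about $L'$, each with polynomially many outcomes, and try all outcomes.

\emph{The first guess.} Guess which anchors are open places. For each piece, guess its two outermost open places, which may coincide, or guess that it has none. The segments between the guessed places form a trimming $X$. Every end of $X$ is open, and every open place lies in $X\cup\anch$.

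\emph{Finding the lanes.} Let $Y$ be the union of all threads that contain an end of $X$ or a boundary point of some $\dom_f(X)$. Threads have bounded size by hypothesis, so $Y$ has bounded size and can be computed by following partners. The components of $X\setminus Y$ are a bounded number of open segments, which we call \emph{tracks}.

Suppose that a track $I$ meets $\dom_f(X)$. It contains no boundary point of this set, so $I\subseteq\dom_f(X)$. Since $Y$ is a union of threads, $f(I)$ avoids $Y$ and thus lies in one track $I'$. The same argument for $f^{-1}$ gives $f^{-1}(I')\subseteq I$. So $f$ maps $I$ isometrically onto $I'$.

Group the tracks into \emph{corridors}, the equivalence classes generated by these bijections, and number the corridors. Define the \emph{time} of a point on a track as the pair consisting of the number of its corridor and its distance from the midpoint of its track. Order times lexicographically. Partners have the same time, so time is constant on every thread outside $Y$.

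Now add the midpoints of all tracks to $Y$, which remains a union of threads. Each track falls into two open \emph{lanes}. Time is strictly monotone along each lane.

\emph{The second guess.} Consistently with the first guess, guess which points of $Y$ are open places. For each lane, guess its earliest and its latest open place, or guess that it has none.

\emph{Assigning times to voters.} Suppose that $D_v$ meets $X$ and contains no end of $X$. Lemma~\ref{lem:thread} gives a thread $\theta_v$ that meets all chords in $D_v\cap X$, and its proof gives a point of this thread explicitly. If $\theta_v$ lies outside $Y$, let $\tau_v$ be its time. For every other voter let $\tau_v$ be arbitrary. We claim the following.
\begin{quote}
$(*)$ The voter $v$ votes if and only if $D_v$ contains a place guessed to be open or, on some lane, the latest open place of time at most $\tau_v$ or the earliest open place of time greater than $\tau_v$.
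\end{quote}
The condition is clearly sufficient. Suppose that $v$ votes and that $D_v$ contains no place guessed to be open. Then $D_v$ contains no end of $X$, and some chord $J\subseteq D_v\cap X$ contains an open place. Take $y\in J\cap\theta_v$, and let $s$ be an open place of $J$ nearest to $y$. Since $s$ was not guessed, it lies on a lane $I$. If $y\notin I$, then $s$ is the outermost open place of $I$ on the side facing $y$, and it would have been guessed. So $y\in I$, and $y$ has time $\tau_v$. No other open place lies on the closed segment from $y$ to $s$, and $(*)$ follows.

\emph{The sweep.} Process the voters and the places on lanes in order of time, with places before voters in case of a tie. A state records the number of places opened and the scores so far. It also records, for each lane, the \emph{previous} place opened and the \emph{next} place to be opened, either of which may be absent. Initially the count is the number of open places in $\anch\cup Y$, the scores are zero, no lane has a previous place, and the next place of each lane is its guessed earliest place, if any.

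When we reach a place that is not the next place of its lane, it stays closed. When we reach the next place of a lane, we open it and make it the previous place. If it is the guessed latest place, the lane has no next place from then on. Otherwise we branch over all later places of the lane, up to and including the guessed latest one, as the new next place. When we reach a voter, $(*)$ tells us from the state and the guesses whether to add their point.

The runs of this procedure correspond exactly to the sets $L'$ that agree with the guesses. There are at most $(|L|+1)^{O(1)}(|V|+1)^{|C|}$ states at each step, so all reachable final states can be computed in polynomial time.
\end{proof}

\section{Maps with Long Chains}

We now show that every map not covered by Theorem~\ref{thm:easy} is hard.

\begin{theorem}\label{thm:hard}
If \map\ has arbitrarily long chains, then Constructive and Destructive \map-Polling Place Control are \np-complete for two candidates.
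\end{theorem}

A reduction has to find the long chains whose existence is assumed. There may be exponentially many sequences of transfers to try, but trimmings reduce the search to a bounded number of real parameters.

\begin{lemma}\label{lem:find}
If \map\ has arbitrarily long chains, then a chain of any given length $N$ can be computed in time polynomial in $N$.
\end{lemma}

\begin{proof}
We first show that some trimming has a thread with at least $N$ points. Take a chain of length $M$. In each piece take the convex hull of the chain points in that piece, and let $X$ be the resulting trimming. At most $s=O(1)$ chain points are anchors or ends of $X$. Deleting them leaves at most $s+1$ runs of consecutive points. The disk linking two consecutive points of a run contains no end of $X$, since all ends are chain points. Each of the two points is a chord of this disk, so by Lemma~\ref{lem:thread} they lie in one thread. Hence some thread has at least $(M-s)/(s+1)$ points, which is at least $N$ when $M$ is large.

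We now search for a trimming $X$ and a starting point of a path with $N$ points in its partner graph. Try each choice of the pieces that meet $X$ and of the line $\ell$ of the starting point. What remains is a bounded number of real unknowns: the coordinates of the ends of $X$ and the coordinate $t$ of the starting point.

By~\eqref{eq:transfer}, each point of the path is $g(t)$ for an isometry $g$ from $\ell$ to a line of the map that has the form
\[
 g(t)=\pm t+\sum_f n_f\lambda_f,\qquad n_f\in\mathbb{Z},\quad \sum_f|n_f|\le N .
\]
There are only $N^{O(1)}$ such isometries. Consider the condition that the unknowns describe a trimming, together with all conditions $g(t)\in\dom_f(X)$ and $g(t)=g'(t)$. Their truth values determine whether $t$ starts a path with $N$ points. After quantifier elimination, these truth values are determined by the signs of $N^{O(1)}$ polynomials of bounded degree in the unknowns. Compute one point for each possible sign pattern, and for each of them follow the partner graph from $t$ for up to $N-1$ steps in either direction. One of these attempts gives a path with $N$ points, which is a chain.
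\end{proof}

We reduce from the following problem.

\prob{Column Independent Set}%
{An integer $k\ge1$, an integer $N$ in unary, and a graph whose vertices are points of $\{1,\dots,N\}^2$. Each edge either is \emph{horizontal}, joining $(j,i)$ to $(j+1,i)$, or is \emph{vertical}, joining two vertices $(j,i)$ and $(j,i')$ with no vertex between them.}%
{Does the graph have an independent set of size at least $k$?}

\begin{lemma}\label{lem:column}
Column Independent Set is \np-hard.
\end{lemma}

\begin{proof}
Vertex Cover, and hence Independent Set, is \np-hard on planar graphs of maximum degree three \citep{GJ77}. Such a graph can be drawn in polynomial time in a grid of polynomial size, with vertices at grid points and edges routed along grid lines without crossings \citep{Val81}. Scale the drawing by three. If an edge is routed entirely horizontally, choose a unit step of its route from $(3j+1,3i)$ to $(3j+2,3i)$, and replace it by a detour through $(3j+1,3i+1)$ and $(3j+2,3i+1)$. The detour meets no other route. Now every route has a vertical unit step.

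Subdivide each edge at all inner grid points of its route. If their number is odd, subdivide it once more, in the middle of a vertical unit step. Doubling the vertical coordinates and translating gives a graph of the required form. Subdividing an edge twice raises the independence number by exactly one, so we increase $k$ by half the number of new vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $(G,N,k)$ be an instance of Column Independent Set. Compute a chain $z_1,\dots,z_N$ by Lemma~\ref{lem:find}, with transfers $f_j$ such that $z_{j+1}=f_j(z_j)$. Let $t$ be the coordinate of $z_1$, and write $z_j=g_j(t)$, where $g_{j+1}=f_j\circ g_j$. Compute $\kappa\ge2^{-\mathrm{poly}(N)}$ such that each $z_i$ has distance at least $\kappa$ from every junction, from every other $z_j$, and from every disk $D_{f_j}(z_j)$ with $i\notin\{j,j+1\}$.

Let $\eta=\kappa/(KN)$ for a sufficiently large constant $K$. For each vertex $(j,i)$ of $G$ create a polling place at $g_j(t+i\eta)$. The places of column $j$ lie in order on the road of $z_j$, within $\kappa/K$ of $z_j$. For each edge we give a disk that contains exactly the places of its two vertices.
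\begin{itemize}
 \item For a horizontal edge from $(j,i)$ to $(j+1,i)$, take $D_{f_j}(g_j(t+i\eta))$. It touches the lines of these two columns only at the two required places. Its center and radius are within $O(\kappa/K)$ of those of $D_{f_j}(z_j)$, so it misses all other columns.
 \item For a vertical edge in column $j$, take the disk that has the two places as a diameter. It contains no other place of column $j$. It lies within $\kappa/K$ of $z_j$, so it misses all other columns.
\end{itemize}
A place outside one of these disks has distance at least $2^{-\mathrm{poly}(N)}$ from it. We may therefore move the places along their roads to distinct nearby rational points, move the centers to nearby rational points, and enlarge the radii slightly to rational values, without changing which disks contain which places. This takes polynomial time.

The candidates are $p$ and $r$. For each edge, create one voter for $p$ whose disk is the disk of the edge, and two voters for $r$ with distance-bound $0$, one at each of its two places. These three voters contribute $-1$ to $\mathrm{score}(p)-\mathrm{score}(r)$ if both places are open, and $0$ otherwise. So $p$ is a winner exactly when the open places form an independent set of $G$. Requiring at least $k$ open places completes the constructive case.

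For the destructive case add one voter for $p$ who can reach every place. Since $k\ge1$, this voter always votes. Then $r$ fails to win exactly when the open places form an independent set.
\end{proof}

\section{Natural Families of Maps}

By Example~\ref{ex:short}, control is easy on any two roads and on the boundary of any convex polygon. We now apply the dichotomy to maps on which the lengths matter.

\subsection{Commensurable Roads}

Positive numbers are \emph{commensurable} if all their ratios are rational.

\begin{theorem}\label{thm:comm}
If the roads of \map\ have commensurable lengths, then Constructive and Destructive \map-Polling Place Control are in \p\ for every fixed number of candidates.
\end{theorem}

\begin{proof}
Let $\lambda$ be the length of one road. Since the endpoints are rational, $\lambda^2$ is rational, and the unit direction vector of every road lies in $\lambda\mathbb{Q}^2$. The projection of a rational point onto a line of the map therefore has its coordinate in $\lambda\mathbb{Q}$. The origins and the crossings of the lines are rational points, so every $\lambda_f$ in~\eqref{eq:transfer} lies in $\lambda\mathbb{Q}$. Choose a positive integer $q$ such that all of them lie in $(\lambda/q)\mathbb{Z}$.

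If a chain starts at coordinate $t$, then all its coordinates lie in $\pm t+(\lambda/q)\mathbb{Z}$. A road of length $d$ has at most $2(dq/\lambda+1)$ such points. So chains have bounded length, and Theorem~\ref{thm:easy} applies.
\end{proof}

\subsection{Three Roads}

Three roads form an \emph{extended triangle} if their lines enclose a triangle, and each road contains a side and continues past both of its corners for at least the length of the longest side.

\begin{theorem}\label{thm:triangle}
If \map\ contains an extended triangle with sides $a>b>c$, and $(a-b)/(a-c)$ is irrational, then Constructive and Destructive \map-Polling Place Control are \np-complete for two candidates.
\end{theorem}

\begin{proof}
Adding roads only adds instances, so we may assume that \map\ consists of these three roads. By Theorem~\ref{thm:hard} it suffices to find arbitrarily long chains.

Let $A,B,C$ be the corners opposite the sides $a,b,c$. Let $\alpha<\beta<\gamma$ be the lengths of their tangents to the incircle, so that $a=\beta+\gamma$, $b=\alpha+\gamma$ and $c=\alpha+\beta$. Put
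\[
 \delta=\beta-\alpha=a-b,\qquad \Delta=\gamma-\alpha=a-c .
\]
Write $AB(t)$ for the point of side $AB$ at distance $t$ from $A$, so that $AB(t)=BA(c-t)$. Write $A_b(t)$ for the point at distance $t$ beyond $A$ on the extension of side $b$. We use the same notation for the other sides and extensions.

The three lines cut the plane into the triangle, three wedges at its corners, and three faces beyond its sides. Write $z\sim z'$ if $z$ and $z'$ are linked by a disk that meets the three lines nowhere else. As with partners, every point has at most one such neighbor on each side of its line.

The disks inscribed in a corner of a three-sided face miss the third line until they grow into the incircle or the excircle of that face. The disks tangent to the two unbounded sides of a face, beyond its excircle, also miss the third line. The excircles touch the sides at $BC(\gamma)$, $AB(\beta)$ and $AC(\gamma)$. This gives the following steps, where $t>0$.

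\begin{center}
\begin{tabular}{lll}
\toprule
Face & Step & Range\\
\midrule
triangle & $BA(t)\sim BC(t)$ & $t<\beta$\\
         & $CA(t)\sim CB(t)$ & $t<\gamma$\\
wedges   & $A_b(t)\sim A_c(t)$, \ $B_a(t)\sim B_c(t)$, \ $C_a(t)\sim C_b(t)$ & all $t$\\
beyond $BC$ & $BC(t)\sim B_c(t)$ & $t<\gamma$\\
            & $CB(t)\sim C_b(t)$ & $t<\beta$\\
beyond $AB$ & $AB(t)\sim A_b(t)$ & $t<\beta$\\
            & $A_b(\beta+t)\sim B_a(\alpha+t)$ & all $t$\\
beyond $AC$ & $AC(t)\sim A_c(t)$ & $t<\gamma$\\
            & $A_c(\gamma+t)\sim C_a(\alpha+t)$ & all $t$\\
\bottomrule
\end{tabular}
\end{center}

Let $Q(u)=BC(\alpha+u)$ for $0<u<\delta+\Delta$. The steps combine into three kinds of paths between these points. For $0<u<\delta$,
\begin{equation}\label{eq:one}
\begin{split}
 Q(u)&\sim AB(\beta-u)\sim A_b(\beta-u)\sim A_c(\beta-u)\\
     &\sim AC(\beta-u)\sim Q(2\delta-u).
\end{split}
\end{equation}
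The first and the last step are both inside the triangle. For $0<u<\Delta-\delta$,
\begin{equation}\label{eq:two}
\begin{split}
 Q(u)&\sim B_c(\alpha+u)\sim B_a(\alpha+u)\sim A_b(\beta+u)\sim A_c(\beta+u)\\
     &\sim AC(\beta+u)\sim Q(u+2\delta).
\end{split}
\end{equation}
The first step is outside the triangle and the last is inside. For $\Delta-\delta<u<\Delta$, with $u'=u-\Delta+\delta$,
\begin{equation}\label{eq:three}
\begin{split}
 Q(u)&\sim B_c(\alpha+u)\sim B_a(\alpha+u)\sim A_b(\beta+u)\sim A_c(\beta+u)\\
     &\sim C_a(\alpha+u')\sim C_b(\alpha+u')\sim Q(2\Delta-u).
\end{split}
\end{equation}
The first and the last step are both outside. In each path, consecutive steps lie on opposite sides of the line on which they meet.

Consider a walk along these paths that also changes sides at each point $Q(u)$. Record its state as $w=u$ when it leaves $Q(u)$ inward, and as $w=-u$ when it leaves outward, with $w$ taken modulo $2(\delta+\Delta)$. Apart from finitely many values of $w$, the next state is as follows.
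\begin{itemize}
 \item For $w=u$ with $u<2\delta$, path~\eqref{eq:one} or its reverse gives $-(2\delta-u)$.
 \item For $w=u$ with $u>2\delta$, the reverse of path~\eqref{eq:two} gives $u-2\delta$.
 \item For $w=-u$ with $u<\Delta-\delta$, path~\eqref{eq:two} gives $-(u+2\delta)$.
 \item For $w=-u$ with $u>\Delta-\delta$, path~\eqref{eq:three} or its reverse gives $2\Delta-u$.
\end{itemize}
In all four cases
\[
 w\longmapsto w-2\delta \pmod{2(\delta+\Delta)} .
\]
Since $\delta/\Delta$ is irrational, this rotation has no periodic orbit. Only countably many orbits meet an exceptional value, so we can choose one that does not. It gives an infinite walk that never backtracks, in a graph of maximum degree two. If such a walk repeated a point it would be periodic, so its points are distinct.

Every point of the walk on an extension is less than $\beta+\Delta=a-\alpha$ from its corner. Thus all points of the walk are ordinary road points. Each linking disk meets the three lines only at the two points that it links. Every initial part of the walk is therefore a chain.
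\end{proof}

Because roads have rational endpoints, the last two theorems leave no gap for scalene triangles. In the corollaries, ``control'' means both problems with two candidates.

\begin{corollary}\label{cor:triangle}
Let \map\ consist of three roads that form a scalene extended triangle. Control is in \p\ if the road lengths are commensurable, and is \np-complete otherwise.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:comm}. The corners are rational points, so the squares of the sides $a>b>c$ are rational, and the length of each road is a rational multiple of its side. Suppose that $\mu=(a-b)/(a-c)$ is rational. Then $b=(1-\mu)a+\mu c$ with $0<\mu<1$. Squaring shows that $ac$ is rational. Hence $c/a=ac/a^2$ is rational, and so is $b/a$. Thus incommensurable lengths force $\mu$ to be irrational, and Theorem~\ref{thm:triangle} applies.
\end{proof}

\begin{corollary}\label{cor:grid}
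Let $u\ne v$ be positive integers. Let \map\ consist of horizontal and vertical roads and one road of slope $u/v$. If $u^2+v^2$ is a perfect square, then control is in \p. If it is not, and \map\ contains an extended triangle, then control is \np-complete.
\end{corollary}

\begin{proof}
The horizontal and vertical roads have rational lengths, and the length of the other road is a rational multiple of $\sqrt{u^2+v^2}$. Every triangle is a right triangle with legs in the ratio $u:v$, and so is scalene. Apply Theorem~\ref{thm:comm} in the first case, and Corollary~\ref{cor:triangle} to the extended triangle in the second.
\end{proof}

\section{Discussion and Future Work}

We showed that two-candidate plurality control by selecting polling places is either in \p\ or \np-complete on every fixed map of rational segments, and that the answer can turn on the arithmetic of the road lengths. The same dichotomy holds for finding a smallest subset of $L$ that reaches every voter. Our algorithm computes all attainable pairs of size and turnout, and with only the edge disks our reduction encodes Vertex Cover.

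The classification is very sensitive to the map. Rational vectors of rational length are dense in the plane, so by Theorem~\ref{thm:comm} every map can be made easy by moving its endpoints arbitrarily little. The price is an exponent that grows with the length of the chains. It would be useful to know whether this dependence can be moved out of the exponent.

We do not know an algorithm that decides, given an arbitrary map, whether its chains have bounded length. The simplest case that our explicit criteria leave open is the extended isosceles right triangle, which corresponds to slope $1$ in Corollary~\ref{cor:grid}. Curved roads and other norms are also natural to consider. There the transfers need not preserve length, and our counting arguments would have to be replaced.

\end{document}
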